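# Generic Two-Source Identification via Jacobian Orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent mechanism analysis (IMA) is nonlinear independent component analysis with a mixing function whose Jacobian has orthogonal columns. Buchholz, Besserve and Schölkopf conjectured that typical IMA models are identifiable from a single distribution. We prove this conjecture for two sources, in the sense of Baire category. For **every** smooth orthogonal mixing function, a dense $G_\delta$ set of smooth positive source densities makes the model globally identifiable among all smooth orthogonal parameterizations of the data manifold. For bounded sources and analytic mixing, we give an explicit criterion: one mixed derivative must be nonzero at one corner of the support. The criterion cannot be dropped, as we construct analytic, nearly conformal mixtures of uniform sources that are not identifiable. The proofs rewrite IMA as the slip-line equations of plane plasticity and use the fact that a smooth competitor cannot form shocks.

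## 1 Introduction

Nonlinear independent component analysis (ICA) seeks independent sources from an unknown invertible mixture. Without further assumptions, infinitely many entangled solutions fit the data (Hyvärinen & Pajunen, 1999). IMA assumes that different sources move the observation in orthogonal directions (Gresele et al., 2021). It needs no labels or auxiliary domains, and it has been used to explain why variational autoencoders disentangle (Reizinger et al., 2022).

### 1.1 Existing Approaches and Challenges

Orthogonality excludes several classical spurious solutions (Gresele et al., 2021; Ghosh et al., 2023). Buchholz et al. (2022) proved identifiability within the smaller class of conformal maps. For general orthogonal maps, they excluded deformations that are analytic in a parameter and fixed near the boundary. They also showed that rotation-invariant data are not identifiable. They conjectured identifiability for "typical" pairs of mixing function and source law, leaving the meaning of typical open.

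The two-source case has a particular difficulty. Orthogonality and distribution matching give two equations for two unknown functions. The system is hyperbolic, so it has an infinite-dimensional family of local solutions near every interior point. This leads to the question: *Can a competitor that always exists locally be excluded globally?*

### 1.2 Contributions

*(i) Generic Identifiability.* For every smooth orthogonal mixing function of two sources, generic source densities give global identifiability (Theorem 3.2). Competitors need not be close to the true model, and they satisfy no derivative bounds or boundary conditions.

*(ii) An Explicit Criterion and a Counterexample.* For analytic mixing on a closed rectangle, a scalar condition at one corner gives identifiability for all smooth positive source densities (Theorem 3.4). Without that condition, identifiability can fail even for uniform sources (Proposition 3.5).

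## 2 Background

### 2.1 Two-Source IMA Model

A *model* $(f,p_1,p_2)$ consists of smooth positive probability densities $p_1,p_2$ on $\mathbb R$ and a smooth embedding $f:\mathbb R^2\to\mathbb R^d$, $d\ge2$. The observation is $f(u,v)$, where
$$
(u,v)\sim p(u,v)=p_1(u)p_2(v),\qquad \langle \partial_uf,\partial_vf\rangle=0. \tag{1}
$$
Sources on other open intervals, including the open unit square used by Buchholz et al. (2022), reduce to this case by a coordinatewise change of variables.

Let $\mathcal F$ be the set of such embeddings and $\mathcal P$ the set of such pairs of densities. Both carry the $C^\infty_{\rm loc}$ topology, that is, uniform convergence of each derivative on compact sets.

### 2.2 Identifiability

A *competitor* is a model $(\widehat f,\widehat p_1,\widehat p_2)$ with the same data manifold, $\widehat f(\mathbb R^2)=f(\mathbb R^2)$, and the same observation law. The model is *identifiable* if, for every competitor, $h=\widehat f^{-1}\circ f$ has the form $(h_1(u),h_2(v))$ or $(h_1(v),h_2(u))$.

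## 3 Proposed Approach

### 3.1 Misalignment Angle and Slip Lines

**Geometry of a Competitor.** Define
$$
\lambda=\log\frac{\|\partial_uf\|}{\|\partial_vf\|},\qquad g=e^{\lambda}du^2+e^{-\lambda}dv^2,\qquad q=\tfrac12\log p .
$$
The metric $g$ is conformal to the metric induced by $f$. It has area form $du\wedge dv$ and orthonormal frame $E_1=e^{-\lambda/2}\partial_u$, $E_2=e^{\lambda/2}\partial_v$. Gradients, divergences and norms refer to $g$. We write $J$ for rotation by $\pi/2$, and $X\phi$ for the derivative of a function $\phi$ along a vector field $X$.

Given a competitor, let $x,y$ be the components of $h$ composed with the distribution functions of $\widehat p_1,\widehat p_2$. After possibly replacing $y$ by $-y$,
$$
\langle\nabla x,\nabla y\rangle=0,\qquad dx\wedge dy=p\,du\wedge dv. \tag{2}
$$
We call any smooth pair satisfying (2) a *solution*. A solution determines smooth real functions $\sigma,\theta$ through
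$$
\begin{aligned}
\nabla x&=e^{q+\sigma}e_1, & e_1&=\cos\theta\,E_1+\sin\theta\,E_2,\\
\nabla y&=e^{q-\sigma}e_2, & e_2&=Je_1.
\end{aligned}\tag{3}
$$
Replacing $(x,y)$ by $(y,-x)$ adds $\pi/2$ to $\theta$. Replacing it by $(kx,y/k)$ with $k>0$ adds a constant to $\sigma$. The true model gives $\theta=0$ and $\sigma=\sigma_0:=\frac12(\log p_1-\log p_2-\lambda)$. Put
$$
s=\sin2\theta,\qquad c=\cos2\theta,\qquad \delta=\sigma-\sigma_0 .
$$
The map $h$ has the form required in Section 2.2 exactly when $s\equiv0$. One angle suffices because aligning one factor aligns the other by orthogonality, as in the style identification step of Timilsina et al. (2026).

**Slip Lines.** Define
$$
A=\frac{e_1+e_2}{\sqrt2},\qquad B=JA,\qquad a=-B\sigma,\qquad b=-A\sigma .
$$
The integral curves of $A$ and $B$ are the *slip lines*. The following quantities depend only on the true model:
$$
V_1=E_1(q-\lambda/2),\quad V_2=E_2(q+\lambda/2),\quad V=V_1E_1+V_2E_2,\quad F=\tfrac12\operatorname{div}V .
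$$

**Lemma 3.1 (Structure Equations).** *Every solution satisfies*
$$
aA+bB=V-J\nabla\theta,\qquad aA-bB=J\nabla\sigma, \tag{4}
$$
$$
Aa+a^2-a\,Aq=F,\qquad Bb+b^2-b\,Bq=F, \tag{5}
$$
$$
|A(\delta-\theta)|\le2|V||\theta|,\qquad |B(\delta+\theta)|\le2|V||\theta|, \tag{6}
$$
$$
\partial_u(2\sigma-c)=c\,\partial_u(\log p_1-\lambda)+p_2^{-1}\partial_v(p_2e^{\lambda}s), \tag{7}
$$
$$
\partial_v(2\sigma+c)=-c\,\partial_v(\log p_2+\lambda)+p_1^{-1}\partial_u(p_1e^{-\lambda}s). \tag{8}
$$

The proof is in Appendix A. The Riccati equations (5) are the main tool. A smooth solution cannot blow up along a slip line, so its derivatives are bounded in terms of the true model alone.

### 3.2 Identifiability Result

**Theorem 3.2 (Generic Identifiability).** *There is a $G_\delta$ set $\mathcal G\subset\mathcal F\times\mathcal P$ with the following properties.*

*(a) Every model in $\mathcal G$ is identifiable.*

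*(b) For every $f\in\mathcal F$, the set $\{(p_1,p_2):(f,p_1,p_2)\in\mathcal G\}$ is a dense $G_\delta$ in the Baire space $\mathcal P$. In particular, $\mathcal G$ is dense.*

*(c) Given a model in $\mathcal G$, a compact set $K\subset\mathbb R^2$ and $\epsilon>0$, all competitors of all sufficiently nearby models satisfy $|\sin2\theta|\le\epsilon$ on $K$.*

The proof is in Appendix B. It modifies the densities in their tails by inserting a thin channel between two regions of very low density. The channel's walls must nearly be level curves of one recovered source. Conservation of mass in the channel then determines the other source along the wall. These two facts supply Cauchy data, which (6) propagates inward.

### 3.3 Impact of Bounded Supports

When the support has corners, a condition on $f$ can replace genericity of the densities.

**Assumption 3.3 (Bounded Analytic Model).** The sources have smooth positive densities on compact intervals. The mixing function is a real-analytic embedding of a neighborhood of their product, with orthogonal Jacobian columns.

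**Theorem 3.4 (Corner Criterion).** *Suppose that Assumption 3.3 holds and that*
$$
\partial_u\partial_v\log\frac{\|\partial_uf\|}{\|\partial_vf\|}\ne0
$$
*at some corner of the source rectangle. Then the model is identifiable among all models that satisfy Assumption 3.3 and have the same observation law.*

The proof is in Appendix C. By uniformization, every analytic $\lambda$ on the rectangle is realized by a planar orthogonal map. The criterion therefore leaves out only the $\lambda$ that satisfy four linear equations, one per corner. Some of those models are not identifiable.

**Proposition 3.5 (Analytic Spurious Solutions).** *There are non-identifiable models satisfying Assumption 3.3 with $d=2$, uniform sources and arbitrarily small $\sup|\lambda|$.*

The construction is in Appendix D.

## 4 Related Works

**Constrained Mixing.** The conformal result of Buchholz et al. (2022) extends the planar analysis of Hyvärinen and Pajunen (1999). It requires both the true map and the competitor to be conformal, up to coordinatewise reparameterization. Their polar-coordinate counterexample is singular at the boundary, whereas Proposition 3.5 is regular on the closed square. Simon et al. (2026) argue for identifiability from orthogonality together with conditions on the latent distribution. Proposition 3.5 shows that, for two sources, orthogonality and independence alone do not suffice.

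**Landmarks in the Density.** Barin-Pacela et al. (2024) recover quantized factors from axis-aligned discontinuities. Manring and Huang (2026) combine kinks in the source densities with analytic mixing. Our walls are related landmarks, but all densities here are smooth and positive, so unconstrained nonlinear ICA remains non-identifiable.

**Hyperbolic Systems.** For constant $p$ and $\lambda$, equations (4) are the slip-line equations of plane plasticity, and (5) is Hencky's second theorem (Hill, 1950). The use of Riccati equations along characteristics to detect blow-up is classical (Lax, 1964). We prove the variable-density estimates that we need.

## 5 Conclusion

Two-source IMA is identifiable for every smooth orthogonal mixing function and generic source densities. For bounded analytic models, one derivative at one corner certifies identifiability.

**Limitations and Future Works.** Theorem 3.2 is a category statement whose proof perturbs the tails. It does not decide a prescribed source law, such as the Gaussian. Competitors are assumed smooth and must cover the whole data manifold. We do not know whether a generic form of Theorem 3.4 holds without analyticity. We do not treat three or more sources.

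# Supplementary Materials

## A Structure Equations and Two Estimates

**Proof of Lemma 3.1.** The fields $J\nabla x$ and $J\nabla y$ are divergence-free. By (3), $\operatorname{div}e_1=-e_1(q-\sigma)$ and $\operatorname{div}e_2=-e_2(q+\sigma)$. Hence
$$
\operatorname{div}A=a-Aq,\qquad \operatorname{div}B=b-Bq. \tag{9}
$$
The frame $(A,B)$ is $(E_1,E_2)$ rotated by $\theta+\pi/4$. The product rule gives
$$
(\operatorname{div}A)A+(\operatorname{div}B)B=(\operatorname{div}E_1)E_1+(\operatorname{div}E_2)E_2-J\nabla\theta .
$$
Since $\operatorname{div}E_1=-E_1\lambda/2$ and $\operatorname{div}E_2=E_2\lambda/2$, this is the first identity in (4). The second restates the definition of $a$ and $b$.

Taking divergences in (4) gives $\operatorname{div}(aA)=\operatorname{div}(bB)=F$. Together with (9), this proves (5).

Pair the sum of the identities (4) with $B$, and their difference with $A$. This gives
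$$
A(\sigma-\theta)=-\langle V,B\rangle,\qquad B(\sigma+\theta)=-\langle V,A\rangle .
$$
Subtract the same equations for the true solution, whose slip fields we denote by $A_0,B_0$. Since $|A-A_0|,|B-B_0|\le|\theta|$ and $|\nabla\sigma_0|=|V|$, we obtain (6).

Finally, $\nabla\sigma=-bA-aB$ is the reflection of $aA+bB$ in the axis $e_1$. In the frame $(E_1,E_2)$ this reads
$$
\begin{aligned}
E_1\sigma&=c(V_1+E_2\theta)+s(V_2-E_1\theta),\\
E_2\sigma&=s(V_1+E_2\theta)-c(V_2-E_1\theta).
\end{aligned}
$$
Multiplying by $2e^{\lambda/2}$ and $2e^{-\lambda/2}$, respectively, gives (7) and (8). ∎

**Lemma A.1 (No Shocks).** *Let $(X,k)$ be $(A,a)$ or $(B,b)$. Suppose that $|\nabla q|\le M$ and $F\le M^2$ on the forward integral curve of $X$ of length $r$ from $P$. Then $k(P)\ge-3M-2/r$. The same hypothesis on the backward curve gives $k(P)\le3M+2/r$.*

*Proof.* By (5), $k'\le-k^2+M|k|+M^2\le-k^2/2$ whenever $|k|\ge3M$. If $k(P)<-3M$, then $k$ stays below $-3M$ and $(1/k)'\ge1/2$. Since $1/k$ remains negative for time $r$, we get $|k(P)|<2/r$. For the backward curve, apply this argument to $(-X,-k)$. ∎

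**Lemma A.2 (Propagation).** *Let $T=\{v_0\le v\le v_1,\ u_-(v)\le u\le u_+(v)\}$ have $C^1$ sides along which $u_-'\ge e^{-\lambda}+\kappa$ and $u_+'\le-e^{-\lambda}-\kappa$, where $\kappa>0$. Suppose that $|\lambda|$, $|V|$ and $v_1-v_0$ are at most $M$ on $T$. There are $\epsilon_0,C_0>0$, depending only on $M$ and $\kappa$, such that for every constant $\delta_*$,*
$$
|\delta-\delta_*|+|\theta|\le\epsilon\le\epsilon_0\ \text{ on }T\cap\{v=v_0\}
\quad\Longrightarrow\quad
|\delta-\delta_*|+|\theta|\le C_0\epsilon\ \text{ on }T .
$$

*Proof.* At $\theta=0$, both slip fields point upward and have slopes $du/dv=\pm e^{-\lambda}$. Choose $\theta_*\in(0,\pi/8]$ so that $|\theta|\le\theta_*$ forces $|du/dv|<e^{-\lambda}+\kappa$.

Let $N(v)$ be the maximum of $|\delta-\delta_*|+|\theta|=\max_\pm|\delta-\delta_*\pm\theta|$ on the part of $T$ at height at most $v$. While $N(v)\le\theta_*$, backward slip lines from that part stay in $T$ until they reach the base, and their vertical speed is bounded below. Integrating (6) gives $N(v)\le\epsilon+C\int_{v_0}^vN$. Gronwall's inequality gives $N(v)\le C_0\epsilon$. If $C_0\epsilon_0<\theta_*$, continuity extends this bound to $v_1$. ∎

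Reflecting a source coordinate, or exchanging the two, maps solutions to solutions after the matching operation on $(x,y)$. This changes $\theta$ and $\delta$ only by signs. Lemma A.2 therefore holds in all four coordinate directions.

## B Proof of Theorem 3.2

### B.1 The Perturbation

Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Theta'\ge1$ on $[1/3,2/3]$. For small $\ell>0$, put
$$
\rho=e^{-1/\ell^2},\qquad w=\rho/\ell,\qquad
\chi(z)=-\frac1\rho\int_0^z\Theta\Big(\frac t{\rho^2}\Big)\Theta\Big(\frac{w-t}\rho\Big)\,dt .
$$
Then $\chi$ vanishes for $z\le0$ and is constant for $z\ge w$. Moreover,
$$
\chi(w)\le2-1/\ell,\quad |\chi'|\le\rho^{-1},\quad \chi''\le C\rho^{-2},\quad
\chi''\le-\rho^{-3}\ \text{on }[\rho^2/3,2\rho^2/3]. \tag{10}
$$
For $L>0$, define a smooth even function $\psi=\psi_{L,\ell}\le0$ by setting $z=|t|-L$ and
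$$
\psi(t)=\begin{cases}
\chi(z),&z\le w,\\
\chi(2w-z),&w\le z\le2w+\ell,\\
\chi(z-2w-\ell),&z\ge2w+\ell.
\end{cases}
$$
Moving outward from $[-L,L]$, where $\psi=0$, one meets a deep well of width $2w$, a channel of width $\ell$ on which $\psi=0$, and a final drop.

**Proposition B.1.** *Fix $L>0$. Suppose that $\lambda_j$, $\log\bar p_{1,j}$ and $\log\bar p_{2,j}$ converge in $C^\infty_{\rm loc}$, and that $\ell_j\to0$. Let $(x_j,y_j)$ be any solutions for $\lambda_j$ and the densities $p_{i,j}=\bar p_{i,j}e^{\psi_{L,\ell_j}}$. Then $\sin2\theta_j\to0$ locally uniformly on $(-L,L)^2$.*

*Proof.* We take $j$ large and omit it until Step 6. All constants are independent of $j$, but may depend on the compact intervals fixed below.

**Step 1 (A rough gradient bound).** On $[-L-2,L+2]^2$ we have $|\nabla q|+|V|\le C/\rho$ and
$$
F=\tfrac14\big(e^{-\lambda}\psi''(u)+e^\lambda\psi''(v)\big)+O(1/\rho)\le C\rho^{-2}. \tag{11}
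$$
Lemma A.1 and (4) give
$$
|a|+|b|+|\nabla\sigma|+|\nabla\theta|\le C/\rho\qquad\text{on }[-L-1,L+1]^2 . \tag{12}
$$

**Step 2 (Slip lines cross the walls).** The *walls* are the twelve segments in $[-L-\frac12,L+\frac12]^2$ on which $|u|$ or $|v|$ equals $L$, $L+2w$ or $L+2w+\ell$. By (10) and (11), within distance $\rho^2$ of each wall lies a parallel band of width $\rho^2/3$ on which $F\le-\rho^{-3}/C$.

Suppose that $\cos2\theta=0$ at a point of a wall. Then one slip field $X$ is tangent to the wall there. Follow $X$ from the nearest point on the middle line of the band. By (12), its velocity across the band at time $\tau$ is at most $C(\rho^2+\tau)/\rho$. The curve therefore remains in the band until time $\kappa_1\rho^{3/2}$, for a small fixed $\kappa_1>0$.

Integrate (5) over this time. The left side is $O(1/\rho)$ by (12), while the right side is at most $-\rho^{-3/2}/C$. This is impossible for large $j$.

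Thus $\cos2\theta\neq0$ on the union of the walls, which is connected. After adding a multiple of $\pi/2$ to $\theta$ by relabeling $(x,y)$, we have
$$
|\theta|<\pi/4\quad\text{on every wall}. \tag{13}
$$

**Step 3 (The angle is small on the walls).** Consider the three lower walls
$$
\Gamma_1:\ v=-L,\qquad\Gamma_2:\ v=-L-2w,\qquad\Gamma_3:\ v=-L-2w-\ell .
$$
Fix nondegenerate compact intervals $I\subset\operatorname{int}I'$ with $I'\subset(-L,L)$. For $|u|\le L$, each wall borders a region where the perturbation vanishes. For $\Gamma_1$ this is the square $Q=[-L,L]^2$. For $\Gamma_2$ and $\Gamma_3$ it is the channel between them. In these regions, $|\nabla q|+|V|+|F|\le C$.

Set $m=1$ for $\Gamma_1$ and $m=1/\ell$ for $\Gamma_2,\Gamma_3$. Set $\varsigma=1$ for $\Gamma_1,\Gamma_3$ and $\varsigma=-1$ for $\Gamma_2$.

By (13), $A$ and $B$ point strictly upward along each of these walls. An integral curve of $\varsigma A$ or $\varsigma B$ that starts on the wall over $I'$ therefore enters the unperturbed region and cannot leave through the same wall. It stays in that region for time at least $1/(Cm)$. Lemma A.1 gives $\varsigma a,\varsigma b\ge-Cm$ on the wall over $I'$.

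With $\varphi=\theta+\pi/4\in(0,\pi/2)$, the $E_2$ components of (4) are
$$
a\sin\varphi+b\cos\varphi=V_2-E_1\theta,\qquad a\sin\varphi-b\cos\varphi=E_1\sigma .
$$
Consequently, on the wall over $I'$,
$$
\varsigma\,\partial_u\theta\le Cm,\qquad|\partial_u\sigma|\le Cm-\varsigma\,\partial_u\theta . \tag{14}
$$
By (13) and (14), $\sigma$ has oscillation at most $C/\ell$ there. By (12), the same holds on the adjacent strip of height $w$ on the perturbed side.

On this strip $p_2\le C$. On the wall $p_2\ge1/C$, and on the far edge $p_2\le Ce^{-1/\ell}$. Multiply (7) by $p_2$ and integrate over the part of the strip with $u\in[u_1,u_2]\subset I'$. On the wall this gives
$$
\Big|\int_{u_1}^{u_2}e^\lambda s\,du\Big|\le Ce^{-1/\ell}+Cw/\ell\le Ce^{-1/\ell}.
$$
Also, $\varsigma\,\partial_u(e^\lambda s)\le C/\ell$ by (13) and (14). Compare $e^\lambda s$ at a point of $I$ with its averages over the intervals of length $\ell^4$ on its left and right. This yields $|s|\le C\ell^3$, and hence
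$$
|\theta|\le C\ell^3\quad\text{on }\Gamma_1,\Gamma_2,\Gamma_3\text{ over }I. \tag{15}
$$
Since $I$ was arbitrary, (15) also holds over $I'$.

**Step 4 (Bounded distortion in the channel).** Fix $u\in I$. By (14) and (15), $\delta$ varies by at most $C\kappa_2+C\ell^3$ on the segment of $\Gamma_2$ or $\Gamma_3$ centered at $u$ with half-length $\kappa_2\ell$. For a small fixed $\kappa_2$, Lemma A.2 applies to a straight-sided isosceles triangle in the channel with this base. Thus $\sigma$ varies by at most $C$ on the vertical segment at $u$ within distance $\kappa_3\ell$ of either wall, for a fixed $\kappa_3>0$.

On the rest of the cross-section, Lemma A.1 gives $|\nabla\sigma|\le C/\ell$. Hence $\sigma$ has bounded oscillation on each cross-section over $I$.

Now multiply (7) by $p_2$ and integrate over the channel between two cross-sections. By (15), their $p_2$-weighted averages of $\sigma$ differ by at most $C$. So $\sigma$ has bounded oscillation on the whole channel over $I$. After rescaling $(x,y)$ to $(kx,y/k)$, we may assume that
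$$
|\sigma|+|\nabla x|+|\nabla y|\le C\quad\text{on the channel over }I. \tag{16}
$$

**Step 5 (Conservation of mass).** By (3), (15) and (16), $\partial_uy=O(\ell^3)$ on both channel walls over $I$. After adding a constant to $y$, there is a constant $Y=O(\ell)$ such that, over $I$,
$$
y=O(\ell^3)\text{ on }\Gamma_3,\qquad y=Y+O(\ell^3)\text{ on }\Gamma_2,\qquad y=O(\ell)\text{ between them}.
$$
Apply $\iint dx\wedge dy=-\oint y\,dx$ to the channel over $[u_1,u_2]\subset I$. The vertical sides contribute $O(\ell^2)$. Divide by the integral of $p_2$ across the channel, which is of order $\ell$. We obtain
$$
\int_{u_1}^{u_2}p_1\,du=\gamma\,\big[x(u_2,\cdot)-x(u_1,\cdot)\big]_{\Gamma_2}+O(\ell), \tag{17}
$$
where $\gamma=O(1)$ does not depend on $u_1,u_2$. Taking $[u_1,u_2]=I$ shows that $\gamma>0$.

In the well between $\Gamma_2$ and $\Gamma_1$, (12) and (16) give $|\sigma|\le C/\ell$, so $|\nabla x|\le e^{C/\ell}$. Crossing the well changes $x$ by at most $Cwe^{C/\ell}\le\ell$. Hence (17) also holds with $\Gamma_1$ in place of $\Gamma_2$.

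By (3), $\partial_ux=p_1e^\delta\cos\theta$. Therefore, on $\Gamma_1$,
$$
\int_{u_1}^{u_2}p_1\,(\gamma e^\delta\cos\theta-1)\,du=O(\ell).
$$
By (14) with $m=1$ and by (15), $\delta$ varies by $O(\sqrt\ell)$ on intervals of length $\sqrt\ell$. Using such intervals gives $\gamma e^\delta=1+O(\sqrt\ell)$ throughout $I$.

The same argument applies to all four sides of $Q$. We have proved that
$$
\sup|\theta|\to0\ \text{ and }\ \operatorname{osc}\delta\to0\quad
\text{on each compact subinterval of each open side of }Q. \tag{18}
$$

**Step 6 (Propagation into the square).** Let $\lambda=\lim\lambda_j$, and call the curves $du/dv=\pm e^{-\lambda}$ *characteristics*. Call $P\in\operatorname{int}Q$ *determined* if both characteristics through $P$ first leave $Q$ through the same open side when followed toward that side.

For such a point, slightly widen the triangle bounded by the two characteristics. For the bottom side, use the curves $du/dv=\pm(e^{-\lambda}+2\kappa)$ through $P$ with $\kappa$ small. Lemma A.2 and (18) then give $\theta_j(P)\to0$.

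Every point sufficiently close to $\partial Q$ is determined, unless it lies on a characteristic issuing from a corner. This is clear near an open side. Near the lower left corner, a point below the corner characteristic is determined from the bottom side, and a point above it is determined from the left side. The other corners are symmetric.

By Lemma A.1 and (4), $\theta_j$ and $\delta_j$ are uniformly Lipschitz on compact subsets of $\operatorname{int}Q$. Normalize $\delta_j(0,0)=0$. Every subsequence then has a further subsequence converging locally uniformly to a continuous pair $(\theta,\delta)$. By the preceding paragraphs and continuity, $\theta=0$ near $\partial Q$.

Suppose that the compact support of $\theta$ is nonempty, and let $P$ be a lowest point of it. Below $P$, the slip fields converge locally uniformly to $A_0,B_0$. Passing to the limit in (6), using the local gradient bounds, gives $A_0\delta=B_0\delta=0$ there in the sense of distributions. So $\delta$ is constant below $P$.

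Apply Lemma A.2 to the sequence on a small triangle that has its base below $P$ and contains $P$ in its interior. It gives $\theta=0$ near $P$, a contradiction. Every subsequential limit of $\theta_j$ therefore vanishes. ∎

### B.2 The Category Argument

Positivity is a $G_\delta$ condition in $C^\infty(\mathbb R)$. Among positive functions, $\int p_i\le1$ is a closed condition and $\int p_i>1-1/k$ is an open one. Thus $\mathcal P$ is a $G_\delta$ subset of a Fréchet space, and hence a Baire space.

Let $\mathcal U_n$ be the interior, in $\mathcal F\times\mathcal P$, of the set of models all of whose solutions satisfy $|\sin2\theta|\le1/n$ on $[-n,n]^2$. Set $\mathcal G=\bigcap_n\mathcal U_n$. Properties (a) and (c) follow from this definition. For (b), it suffices to show that each slice of $\mathcal U_n$ at fixed $f$ is dense.

Fix a model $(f,\bar p_1,\bar p_2)$ and $L>n$. Put
$$
p_i^{L,\ell}=\bar p_ie^{\psi_{L,\ell}}/Z_i^{L,\ell},\qquad Z_i^{L,\ell}=\int\bar p_ie^{\psi_{L,\ell}} .
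$$
We have $\int_{-L}^L\bar p_i\le Z_i^{L,\ell}\le1$, and $Z_i^{L,\ell}$ tends to the lower bound as $\ell\to0$.

We claim that $(f,p_1^{L,\ell},p_2^{L,\ell})\in\mathcal U_n$ for all small $\ell$. Otherwise there are $\ell_j\to0$ and models $(f_j,p_{1,j},p_{2,j})$, as close as we wish to $(f,p_1^{L,\ell_j},p_2^{L,\ell_j})$, with solutions that violate the bound. Choose them so close that $\lambda_j\to\lambda$ and
$$
p_{i,j}\,e^{-\psi_{L,\ell_j}}\to\bar p_i\Big/\int_{-L}^L\bar p_i\qquad\text{in }C^\infty_{\rm loc}.
$$
This contradicts Proposition B.1 and proves the claim.

Finally, $p_i^{L,\ell}\to\bar p_i$ in $C^\infty_{\rm loc}$ as $L\to\infty$, uniformly in $\ell$. The slice is therefore dense, and Baire's theorem gives (b). ∎

## C Proof of Theorem 3.4

Equal laws have equal supports. Hence $h=\widehat f^{-1}\circ f$ is an analytic diffeomorphism between closed rectangles, and it maps sides to sides. The function $s=\sin2\theta$ depends only on $\lambda$ and the direction of $\nabla h_1$. It is thus analytic on the closed rectangle and vanishes on its sides. It suffices to show that its Taylor series at the given corner vanishes.

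**Step 1 (Normalization).** Put the corner at the origin. Use the coordinates
$$
\int_0^ue^{\lambda(t,0)}dt,\qquad\int_0^ve^{\lambda(0,0)-\lambda(0,t)}dt,
$$
and call them $u,v$ again. This replaces $\lambda$ by $\lambda-\lambda(u,0)-\lambda(0,v)+\lambda(0,0)$. Therefore
$$
\lambda=\mu uv+O(|(u,v)|^3),\qquad\mu\ne0 .
$$
Eliminate $\sigma$ from (7) and (8), and put $S=e^qs$. The undifferentiated $c$ terms cancel, leaving
$$
\partial_v^2(e^\lambda S)-\partial_u^2(e^{-\lambda}S)+r_0S+2e^q\partial_u\partial_vc+r_1\partial_uc+r_2\partial_vc=0, \tag{19}
$$
where $r_0,r_1,r_2$ are smooth.

**Step 2 (The leading term).** Let $S_k$ be the homogeneous Taylor polynomial of $S$ of degree $k$. Suppose that $S_n$ is the first nonzero one. Each $S_k$ vanishes on both axes, so $n\ge2$. Since $c=\pm\sqrt{1-s^2}$ near the origin, $c-c(0,0)$ vanishes to order $2n$.

Write $\xi=u+v$ and $\zeta=u-v$. The terms of degree $n-2$ in (19) give $\partial_\xi\partial_\zeta S_n=0$. Vanishing on both axes then forces
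$$
S_n=k(\xi^n-\zeta^n),\qquad k\ne0,\quad n\text{ even}.
$$
In particular, $S_n$ is odd in $v$.

**Step 3 (The obstruction).** The terms of degree $n$ in (19) give the polynomial identity
$$
-4\,\partial_\xi\partial_\zeta S_{n+2}+\mu(\partial_u^2+\partial_v^2)(uvS_n)+R=0 . \tag{20}
$$
Here $R$ is $r_0(0,0)S_n$, plus a multiple of $\partial_u\partial_v(S_2^2)$ if $n=2$. In either case $R$ is odd in $v$.

Integrate (20) over the square $|\xi|,|\zeta|\le1$. The integral of $R$ is zero by symmetry. The first term integrates to a linear combination of the values of $S_{n+2}$ at the four vertices. These vertices lie on the $u$ and $v$ axes, so that integral is also zero.

The middle term equals $\frac{\mu k}2(\partial_\xi^2+\partial_\zeta^2)G$, where $G=(\xi^2-\zeta^2)(\xi^n-\zeta^n)$. By the symmetries of $G$,
$$
\iint(\partial_\xi^2+\partial_\zeta^2)G\,d\xi\,d\zeta
=4\int_{-1}^1\big[2(1-\zeta^n)+n(1-\zeta^2)\big]\,d\zeta>0 .
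$$
Hence $\mu k=0$, a contradiction. So $S$, and therefore $s$, vanishes to infinite order at the corner. Analyticity gives $s\equiv0$. ∎

## D Proof of Proposition 3.5

Fix $0<\epsilon<1$. Regard $(x,v)$ as independent variables, and set
$$
u=x+\epsilon\sin x\cos v,\qquad y=v+\epsilon\cos x\sin v,
$$
$$
\alpha=1+\epsilon\cos x\cos v,\qquad\beta=\epsilon\sin x\sin v .
$$
The maps $(x,v)\mapsto(u,v)$ and $(x,v)\mapsto(x,y)$ are analytic diffeomorphisms of $\mathbb R^2$. Both preserve $[0,\pi]^2$, and both have Jacobian determinant $\alpha>0$. Thus $\Phi:(x,y)\mapsto(u,v)$ is an analytic diffeomorphism that preserves the uniform law on $[0,\pi]^2$.

We have $du=\alpha\,dx-\beta\,dv$ and $dy=\alpha\,dv-\beta\,dx$. Put
$$
H=\alpha^2-\beta^2=\big(1+\epsilon\cos(x+v)\big)\big(1+\epsilon\cos(x-v)\big)>0 .
$$
Expanding both sides shows that
$$
du^2+H\,dv^2=H\,dx^2+dy^2 . \tag{21}
$$

By the uniformization theorem, the plane with this analytic metric admits an analytic conformal diffeomorphism $f$ onto a planar domain. By (21), both $f(u,v)$ and $(f\circ\Phi)(x,y)$ have orthogonal Jacobian columns. They give the same observation law for uniform sources on $[0,\pi]^2$.

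Inside the square, $\partial v/\partial x=\beta/\alpha$ and $\partial v/\partial y=1/\alpha$ are both nonzero, so $\Phi$ mixes the sources. Finally, $\lambda=-\frac12\log H$ tends to zero uniformly as $\epsilon\to0$. ∎
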